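# On the Size of Relational Closure Lattices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Closure-based Winnow learns relational theories by replacing its space of $N$ conjunctive features with the closure lattice of the examples on which it has erred. We ask how much this saves when the examples are fixed and the number of variables grows. The lattice has $N^{\rho+o(1)}$ elements, and we determine the possible exponents $\rho$ up to a constant in an exponential time bound. Every exponent can be approximated from below, to within $2^{-n}$, in nondeterministic time $2^{O(n)}$. Conversely, every number in $(0,1)$ that can be so approximated in time $O(2^{n/30})$ is an exponent, even for examples with at most nine objects and only unary and binary predicates. In particular, a lattice can grow as $N^{1/\pi+o(1)}$. Although the exponent can be computed to any precision, it is undecidable whether it exceeds $1/2$.

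## 1 Introduction

Multiplicative update algorithms can afford very large feature spaces. Littlestone's Winnow [15] learns a short disjunction over $N$ features with a number of mistakes logarithmic in $N$. The difficulty is to store and add up the weights. When the features are all the conjunctions over a set of atoms, an exact simulation is #P-hard [10].

For relational theories, Koriche [12] proposed to group the features by their closure with respect to past mistakes. His algorithm makes the same predictions as Winnow, but it stores one weight for each element of a closure lattice. In his running example, with two variables, 15 classes stand for 262,144 features. He leaves the size of the lattice as a parameter of the running time, and points to experiments in which such lattices are small.

A user who needs more expressive rules will keep the examples and allow more variables. What fraction of $\log N$ does the logarithm of the lattice size then become? We call the limit of this fraction the *closure exponent* of the examples. For two particular choices of examples, finding it amounts to counting partial orders [11] and counting the Boolean functions defined by CNF formulas of bounded width [3, 4]. In both cases the answer is a simple rational number, and one might hope for a general formula.

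We show that the exponent can always be approximated, with lower bounds that are checkable in exponential time. Up to the constant in the exponent of that time bound, this is the only restriction on its value. Every number in $(0,1)$ computable in polynomial time occurs, and it occurs for examples with at most nine objects over unary and binary predicates. It follows that no algorithm can decide, from the examples, whether the learner will store at most $N^{1/2+o(1)}$ weights.

The construction has two main obstacles. First, we may only choose the generators of the lattice, so configurations cannot be forbidden directly. We make unwanted configurations reduce the number of closed features instead. Second, we must count the closed features, so any freedom left in an encoded computation could change the exponent. We use an encoding in which this freedom contributes exactly zero to the limit.

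**Outline.** Section 2 recalls closure spaces and two results from extremal combinatorics. Section 3 introduces the exponent and finite certificates for it. Section 4 passes from Turing machines to examples through a quadratic optimization problem. Section 5 proves the two main theorems. Section 6 discusses related work and open questions.

## 2 Preliminaries

We first recall the setting of [12], and then state the external results used in the proofs. Logarithms are in base 2.

### 2.1 Relational Closure Spaces

Fix a finite set of predicate symbols of maximum arity $a\ge2$, and let $p$ be the number of symbols of arity exactly $a$. Let $\mathbf A_k$ be the set of atoms over $k$ variables. A *feature* is a subset of $\mathbf A_k$, read as an existentially quantified conjunction. The number $N$ of features satisfies $\log N=pk^a+O(k^{a-1})$.

An example, or *scene*, is a finite nonempty set of objects together with a set of true ground atoms. A substitution $\theta$ from the variables to the objects of a scene $I$ determines the feature
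$$F_\theta=\{e\in\mathbf A_k: e\theta\text{ is true in }I\}.$$
The feature space $\mathbf F(I)$ consists of the subsets of the features $F_\theta$. Its maximal elements form the *basis* of $I$.

For a finite nonempty set $S$ of scenes, let $T_k(S)$ be the set of all intersections of features taken from their bases. The empty intersection is $\mathbf A_k$. This is the lattice held by closure-based Winnow when its mistakes have been made on the scenes of $S$ [12, proof of Proposition 6]. Its predictions are those of Winnow over all features, with initial weights 2, threshold $N$, and updates that double or halve weights.

**Example 1.** The Bongard scene of [12] has three unary and three binary predicates in its vocabulary. Its true atoms are $\mathsf{circle}(1)$, $\mathsf{circle}(2)$, $\mathsf{square}(3)$, $\mathsf{in}(1,3)$ and $\mathsf{larger}(1,3)$. The basis comes from the substitutions into $\{1,3\}$. An intersection of basis features records, for each variable, whether it is always sent to 1, always sent to 3, or neither. Thus $|T_k|=3^k+1$, while $|\mathbf F(I)|=N^{1/6+o(1)}$.

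### 2.2 Hereditary Families

A sequence $(C_k)$ of nonempty sets of features on $k$ variables is *hereditary* if it is closed under renaming variables and under restriction to subsets of the variables.

An atom is *proper* if it contains $a$ distinct variables. A *box* $\Lambda$ assigns to each set $X$ of $a$ variables a nonempty list $\Lambda_X$ of distinct sets of proper atoms on $X$. A feature is *drawn from* $\Lambda$ if it is a union of one member of each list. The *volume* of the box is $|\Lambda|=\prod_X|\Lambda_X|$.

**Fact 1** (Terry [19, Theorem 3 of the arXiv version]). *For every hereditary sequence $(C_k)$ there is $\eta\ge0$ with $\log|C_k|=\eta k^a+o(k^a)$. Moreover, there are boxes $\Lambda$ on $k$ variables, with $\log|\Lambda|=\eta k^a+o(k^a)$, such that every feature drawn from $\Lambda$ is the set of proper atoms of a member of $C_k$.*

Terry's templates list complete diagrams on sets of $a$ variables. All choices from them must be compatible, so for $k>a$ they agree on the atoms that are not proper. Deleting those atoms gives the formulation above.

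**Fact 2** (Erdős [8]). *Fix integers $m,q$ and a real $c>0$. For large $k$, every set of at least $ck^m$ tuples in $\{1,\dots,k\}^m$ contains a product $Y_1\times\dots\times Y_m$ with all $|Y_i|=q$.*

## 3 The Closure Exponent

The *closure exponent* of $S$ is
$$\rho(S)=\lim_{k\to\infty}\frac{\log|T_k(S)|}{\log N}.$$
In this section we show that the limit exists, and then describe finite certificates for it. Throughout, $d$ bounds the number of objects in a scene of $S$.

### 3.1 Existence

A scene is a *core* if all its endomorphisms are automorphisms. Every scene is homomorphically equivalent to a core, which can be found by exhaustive search and has the same feature space. We therefore assume in this section that $S$ consists of cores.

Let $L_k$ be the set of all intersections of features $F_\theta$ of scenes in $S$, whether maximal or not. The sequence $(L_k)$ is hereditary. Let $\eta$ be its constant in Fact 1.

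**Proposition 1.** *For $k>d$ we have $|L_{k-d}|\le|T_k(S)|\le|L_k|$. Hence $\rho(S)$ exists and equals $\eta/p$.*

*Proof.* The second inequality is immediate. For the first, we show that $F_\theta$ is maximal when $\theta$ is surjective. Suppose $F_\theta\subseteq F_{\theta'}$ in the same scene. For every right inverse $\sigma$ of $\theta$, the map $\theta'\circ\sigma$ is an endomorphism, and so an automorphism. Two permutations cannot differ at exactly one point. Changing $\sigma$ at one object therefore shows that $\theta'$ is constant on each fiber of $\theta$. So $\theta'$ is $\theta$ followed by an automorphism, and $F_{\theta'}=F_\theta$.

Every substitution of $k-d$ variables extends to a surjective substitution of $k$ variables. Hence every member of $L_{k-d}$ is a restriction of a member of $T_k(S)$. □

**Example 2.** Take the objects 0 and 1, with one predicate for each of the $2^a$ sign patterns of a clause of width $a$. This scene is a core, and the members of $L_k$ correspond to the Boolean functions of $k$ variables that have an $a$-CNF formula. Their number is $(1+o(1))2^{\binom ka+k}$, as conjectured in [4] and proved for all $a$ in [3]. Thus $\rho=1/(2^aa!)$.

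### 3.2 Sound Boxes

A substitution $\theta$ into a scene of $S$ *separates* an atom $e$ from a feature $F$ if $F\subseteq F_\theta$ and $e\notin F_\theta$. A feature belongs to $L_k$ exactly when every atom outside it can be separated from it.

Let $\Lambda$ be a box on the variables $1,\dots,m$, and let $\pi$ map a finite set $Y$ of variables to $\{1,\dots,m\}$. A set of $a$ variables of $Y$ is *transversal* if $\pi$ is injective on it. The proper atoms on such a set are also called transversal. The box $\Lambda^\pi$ on $Y$ gives each transversal set $X$ a copy of the list $\Lambda_{\pi(X)}$, and gives every other set the list $\{\varnothing\}$.

We call $\Lambda$ *sound* if, for every $\pi$ and every $F$ drawn from $\Lambda^\pi$, each transversal atom outside $F$ can be separated from $F$. Let $v_m$ be the largest volume of a sound box on $m\ge a$ variables. The next property gives an explicit rate at which these volumes approach the exponent.

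**Proposition 2.** *Sound boxes exist, and*
$$\rho(S)-\frac{a^2}{m}\le\frac{\log v_m}{pm^a}\le\rho(S).$$

*Proof.* Let $\Lambda$ be sound, and let $\pi$ divide $k$ variables as evenly as possible. For $F$ drawn from $\Lambda^\pi$, the intersection of all $F_\theta\supseteq F$ has the same transversal atoms as $F$. Hence $\log|L_k|\ge\lfloor k/m\rfloor^a\log|\Lambda|$, which gives the upper bound.

For the lower bound, write $(m)_a=m(m-1)\cdots(m-a+1)$, and fix $\varepsilon>0$ and an integer $q$. Take the box $\Lambda$ of Fact 1 for $L_k$, with $k$ large. Each tuple of $m$ distinct variables induces a box on $1,\dots,m$. The average logarithm of its volume is $\log|\Lambda|\cdot(m)_a/(k)_a$, which tends to $\eta(m)_a$.

There are finitely many boxes on $m$ variables. Hence some box $\Gamma$ with $\log|\Gamma|\ge\eta(m)_a-\varepsilon$ is induced by at least $ck^m$ tuples, where $c>0$ does not depend on $k$. By Fact 2 these tuples contain a product $Y_1\times\dots\times Y_m$ with $|Y_i|=q$. The sets $Y_i$ are disjoint, since the tuples have distinct entries.

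Suppose that the fibers of $\pi$ have size at most $q$, and embed them in the sets $Y_i$. A feature $F$ drawn from $\Gamma^\pi$ then extends to a member of $L_k$ with the same transversal atoms. So every transversal atom outside $F$ can be separated from $F$.

By finiteness, a single $\Gamma$ serves along a sequence with $q\to\infty$ and $\varepsilon\to0$. It is sound, and $\log|\Gamma|\ge\eta(m)_a\ge\eta m^a(1-a^2/m)$. Since $\eta/p=\rho(S)\le1$, the result follows. □

Soundness quantifies over infinitely many features, but a few of them suffice. For a set $X$ of $a$ indices and $\sigma\in\Lambda_X$, we define a *test feature* $U(X,\sigma)$.

Its variables are the elements of $X$, together with *auxiliary* variables $(i,\gamma)$. Here $1\le i\le m$, and $\gamma$ chooses a member $\gamma(Z)\in\Lambda_{Z\cup\{i\}}$ for each set $Z\subseteq X\setminus\{i\}$ of size $a-1$. Transversality refers to the map that fixes $X$ and sends $(i,\gamma)$ to $i$. The test feature contains:

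- the atoms of $\sigma$ on $X$;
- a copy of $\gamma(Z)$ on each transversal set $Z\cup\{(i,\gamma)\}$ with $Z\subseteq X$;
- a copy of the union of the corresponding list on each transversal set with at least two auxiliary variables.

For a fixed vocabulary, $U(X,\sigma)$ has $O(m)$ variables.

**Proposition 3.** *A box $\Lambda$ is sound if and only if, for all $X$ and $\sigma\in\Lambda_X$, every proper atom on $X$ outside $\sigma$ can be separated from $U(X,\sigma)$.*

*Proof.* Assume the condition. Let $F$ be drawn from $\Lambda^\pi$, and let $e\notin F$ be transversal. Identify the variables of $e$ with their image $X$ under $\pi$, and let $\sigma$ be the choice made on them. Send every other variable $y$ to $(\pi(y),\gamma)$, where $\gamma(Z)$ is the choice made on $Z\cup\{y\}$. This maps $F$ into $U(X,\sigma)$ and fixes $e$. Composing it with a substitution that separates $e$ from $U(X,\sigma)$ separates $e$ from $F$.

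Conversely, let $\Lambda$ be sound, and let $e\notin\sigma$ be a proper atom on $X$. Replace every auxiliary variable by $q$ copies. Draw $F$ using the choices $\sigma$ and $\gamma(Z)$ on the transversal sets with at most one auxiliary variable. On the remaining transversal sets, choose uniformly and independently.

Suppose that we select at least $q/d$ copies of each auxiliary variable. An atom of $U(X,\sigma)$ with at least two auxiliary variables then has at least $(q/d)^2$ selected copies. The probability that $F$ contains none of them is $2^{-\Omega(q^2)}$. There are $2^{O(q)}$ selections. So for large $q$, some $F$ contains a selected copy of every atom of $U(X,\sigma)$, whatever the selection.

Let $\theta$ separate $e$ from this $F$. Keep its values on $X$, and give each auxiliary variable the value that $\theta$ takes most often on its copies. The resulting substitution separates $e$ from $U(X,\sigma)$. □

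## 4 Token Systems

From now on $a=2$. We introduce an optimization problem whose value is the growth rate of a family of features. We then transfer this value to a closure lattice, and finally show how a machine can prescribe it.

### 4.1 Coherent Features

Fix a finite set of colors and an infinite set of names. A *token* is a color together with a tuple of five names. The *type* of an ordered pair of tokens records their colors and the equalities among their ten names.

A *token system* specifies which types are allowed. A finite set $K$ of tokens is *legal* if every pair in $K\times K$ has an allowed type. We assume that a nonempty legal set exists, discard the types that occur in no legal set, and let $\tau$ be the number of remaining types.

The system also gives each type $t$ a positive integer weight $w(t)\ge13\log\tau$, unchanged when the pair is reversed. Its *size* is $s=\sum_t w(t)$. Its *value* is
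$$\mathrm{val}=\sup_{K,z}\ \sum_{u,v\in K}w(u,v)\,z_uz_v,$$
where $K$ is legal, $z$ is a probability vector on $K$, and $w(u,v)$ is the weight of the type of $(u,v)$.

For each type $t$, introduce $w(t)$ binary predicates, called *labels* of $t$. If $E$ is one of them, the atom $E(x,y)$ *claims* that $(x,y)$ has type $t$. A set of label atoms is *realizable* if some map from its variables into a legal set makes all its claims true. The following sets are *forbidden cycles*:

- a loop $E(x,x)$;
- an unrealizable set of two proper atoms on the same pair of variables;
- an unrealizable set of three atoms, one on each side of a triangle.

A set of label atoms is *coherent* if it contains no forbidden cycle. Let $c_k$ be the number of coherent features on $k$ variables.

One might expect the freedom to choose among several types on a pair to make $c_k$ larger than the value predicts. The following property shows that it does not affect the leading term.

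**Proposition 4.** $\log c_k=(\mathrm{val}+o(1))k^2$.

*Proof.* Given $K$ and $z$, distribute the variables among the tokens in proportions tending to $z$. Every set of proper atoms making true claims is coherent. There are $(\sum w(u,v)z_uz_v+o(1))k^2$ such atoms, which proves the lower bound.

Coherent features form a hereditary sequence and contain only proper atoms. By Fact 1, it suffices to show that $\log|\Lambda|\le\mathrm{val}\cdot k^2$ whenever all features drawn from $\Lambda$ are coherent. For probability vectors on the variables, put
$$\varphi(z)=\sum_{x\ne y}\tfrac12\log|\Lambda_{\{x,y\}}|\;z_xz_y .$$
At the uniform vector, $\varphi$ equals $\log|\Lambda|/k^2$. Following Motzkin and Straus [17], take a maximizer $z$ with minimal support $Y$. We may assume $|Y|\ge2$, since otherwise $\varphi(z)=0$. Every pair in $Y$ has a list with more than one member. Otherwise $\varphi$ would be affine under transfers of mass within that pair, and the support could be reduced.

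Let $\Gamma_{xy}$ be the nonempty set of types claimed for $(x,y)$ by atoms in its list, where an atom on $(y,x)$ claims the reversed type. The atoms of one list member all claim the same type, so
$$|\Lambda_{\{x,y\}}|\le\sum_{t\in\Gamma_{xy}}2^{2w(t)}.\tag{1}$$
Choices on different pairs are independent. Hence *every* choice of types from these sets on the sides of a triangle in $Y$ is realizable.

Choose a heaviest type on each pair in $Y$. By realizability of triangles, these types agree on the color of each variable and on the equalities among its five names. They also define an equivalence relation on all $5|Y|$ name positions, because an instance of transitivity involves at most three variables. Taking the classes as names, we obtain tokens $u_x$, not necessarily distinct, that realize the chosen types. They form a legal set.

Call a pair *ambiguous* if $|\Gamma_{xy}|>1$. We claim that each $x\in Y$ lies in at most 25 ambiguous pairs within $Y$. This is clear if $|Y|=2$. Otherwise, comparison with a third variable shows that all types in $\Gamma_{xy}$ agree on colors and on equalities within a token. Two different types must therefore disagree, for some $(i,j)$, on whether name $i$ of $x$ equals name $j$ of $y$.

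Suppose that this happens with the same $(i,j)$ for two variables $y$ and $y'$. Fix a type on $(x,y)$ for which the equality holds, and any type on $(y,y')$. The two choices on $(x,y')$ then force the $j$th names of $y$ and $y'$ to be both equal and different. This contradiction proves the claim.

By the claim, the sum of $z_xz_y$ over ordered ambiguous pairs is at most $25\sum_x z_x^2$. Using (1) and $w\ge13\log\tau$, we obtain
$$\varphi(z)\le\sum_{x\ne y}w(u_x,u_y)z_xz_y+\tfrac{25}{2}\log\tau\sum_xz_x^2\le\sum_{x,y}w(u_x,u_y)z_xz_y\le\mathrm{val}.\qquad\square$$

### 4.2 From Token Systems to Scenes

We now attach *guard* predicates to every forbidden cycle. In a closed feature, a copy of the cycle will force many guard atoms to be present. Those atoms are then no longer free to vary.

**Proposition 5.** *Consider a token system of size $s$, and integers $g\ge26s^4$ and $p\ge s+g$. One can construct a set $S$ of scenes, each with at most nine objects, over $p$ binary predicates and some unary predicates, such that*
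$$\rho(S)=\frac{g+\mathrm{val}}{p}.$$

*Proof.* Up to renaming there are at most $s+(2s)^2+(2s)^3\le13s^3$ forbidden cycles. In each cycle $H$, fix a variable $x$ as its *root*, and introduce $2s$ binary guards for $H$. Add *free* binary predicates until the guards and free predicates number $g$. Together with the $s$ labels, complete the vocabulary to $p$ binary predicates.

In each scene below, all binary ground atoms are true except those listed. Every object of every scene also has its own unary predicate, true of it alone. Thus the unary atoms of $F_\theta$ determine $\theta$, and every $F_\theta$ is maximal.

For each label or free predicate $E$, take a scene on $\{1,2,3\}$ in which $E(1,2)$ is false. It allows any proper atom $E(x,y)$ to be falsified while all other binary atoms hold.

For each guard $A$ of a cycle $H$, take a scene $I_A$ whose objects are $*$ and the triples $(\alpha,\beta,\mu)\in\{0,1\}^3$. We read $\alpha,\beta,\mu$ as functions of the object, all vanishing at $*$. The atom $A(*,o)$ is false when $\mu(o)=1$. The remaining exceptions depend on $H$. Below, $e_i(\cdot,\cdot)$ denotes an atom of $H$ in either orientation.

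- If $H=\{E(x,x)\}$, then $E(*,*)$ is false.
- If $H=\{e_1(x,y),e_2(x,y)\}$, then $e_1(*,o)$ is false when $\alpha(o)=0$, and $e_2(*,o)$ is false when $\beta(o)=0$. We delete the objects with $\alpha=\beta=1$.
- If $H=\{e_1(x,y),e_2(x,y'),e_3(y,y')\}$, we keep all objects and use the same exceptions for $e_1$ and $e_2$. In addition, $e_3(o,o')$ is false when $\alpha(o)=\beta(o')=1$.

These scenes have two properties.

(i) *No substitution into $I_A$ satisfies a copy of $H$ while sending its root to $*$.* This is immediate in each of the three cases.

(ii) *If $G$ is coherent and $x\ne y$, some substitution into $I_A$ satisfies $G$ and falsifies $A(x,y)$, but no other guard or free atom.* Send $x$ to $*$, and every other variable $y'$ to a triple. Its bits $\alpha$ and $\beta$ record whether $e_1(x,y')$ and $e_2(x,y')$ belong to $G$, and are zero when $H$ is a loop. Its bit $\mu$ records whether $y'=y$. Since $G$ has no loop and no copy of $H$, this substitution uses no deleted object and satisfies $G$.

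For the lower bound, take a coherent $G$ and any set $Z$ of proper guard and free atoms. Use (ii) for each guard atom in $Z$. Use the three-object scenes for each free atom in $Z$ and each proper label atom outside $G$. Intersect the resulting features. The proper label atoms of the intersection are exactly $G$, and its missing guard and free atoms are exactly $Z$. Hence
$$|T_k(S)|\ge c_k\,2^{gk(k-1)}.$$

For the upper bound, let $F\in T_k(S)$ have label part $G$. Let $X$ be the set of roots of copies of forbidden cycles in $G$. The restriction of $G$ to the other variables is coherent, and at most $2sk|X|$ label atoms meet $X$. So a given $X$ arises from at most $c_k2^{2sk|X|}$ sets $G$.

If $x$ is the root of a copy of $H$ in $G$, then by (i), $F$ contains $A(x,y)$ for every $y$ and all $2s$ guards $A$ of $H$. So $G$ leaves at most $2^{gk^2-2sk|X|}$ choices for the guard and free atoms. The padding predicates are always true. Summing over $X$ and the unary atoms gives
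$$|T_k(S)|\le 2^{O(k)}\,c_k\,2^{gk^2}.$$
The result follows from Proposition 4. □

### 4.3 From Machines to Token Systems

We represent numbers by continued fractions, which arise from minimizing a quadratic form along a path. A *digit* is a multiple of $2^{-12}$ in $[0,2]$. For a digit $b$ and $V\ge0$, put
$$f_b(V)=b+\frac{V}{256(1+V)},\qquad f_{b_0\cdots b_{n-1}}=f_{b_0}\circ\dots\circ f_{b_{n-1}}.$$
Each $f_b$ maps $[0,3]$ into itself, with derivative between $2^{-12}$ and $2^{-8}$. Completing the square gives
$$by^2+\Big(y'-\frac y{16}\Big)^2+Vy'^2=f_b(V)\,y^2+(1+V)\Big(y'-\frac{y}{16(1+V)}\Big)^2.\tag{2}$$

An *expansion* of $V\in[1,2]$ is a digit sequence with $V_0=V$ and $V_n=f_{b_n}(V_{n+1})$, where $V_n\in[1,5/3]$ for $n\ge1$. Expansions exist: choose $b_n$ so that $\delta=2^{12}(V_n-b_n)$ lies in $[8,10]$, and put $V_{n+1}=\delta/(16-\delta)$. This choice needs only an approximation of $V_n$.

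A *generator* for $V$ is a nondeterministic Turing machine with one semi-infinite tape, initially blank. It has two possible moves at each step, which may coincide, and a rejecting state. A *run* is a sequence of steps from the initial configuration that avoids this state. The machine writes digits $b_0,b_1,\dots$ in positions $0,1,\dots$ of a write-once track, and its state indicates when a digit has just been written. We require:

- **(G1)** every run of $2^n$ steps writes more than $n$ digits;
- **(G2)** whenever a run has written $b_0\cdots b_{n-1}$, we have $f_{b_0\cdots b_{n-1}}(2)\ge V$;
- **(G3)** some infinite run writes an expansion of $V$.

Rules on pairs can check a computation table, but they cannot require its cells to be present. In the next construction, omitting a cell costs more than can be gained from all the digits left unchecked.

**Proposition 6.** *From a generator for $V\in[1,2]$ one can construct an integer $W$ and a token system of value $W+16/V$. Both $W$ and the size of the system are bounded by a fixed polynomial in the number of states and symbols of the generator.*

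*Proof.* Write the names of a token as $(o,i,i',j,j')$, and call $i$ its *row* and $j$ its *column*. Colors are of three kinds: *fillers*, *digit tokens* and *cells*. The color of a digit token includes a digit. The color of a cell includes a choice bit, a flag, and a window of three tape contents. A tape content is a symbol, together with the state if the head is there.

*Legal sets.* Each of the following rules depends only on the types of pairs.

1. All tokens have the same name $o$. Their pairs $(i,i')$ and $(j,j')$ together form the graph of an injective partial function that never takes the value $o$. We write $0$ for $o$, and $i+1$ for the image of $i$. The names $0,1,2,\dots$ are then distinct as far as they are defined. Other names may occur as well.
2. Tokens of the same kind, row and column are equal. Digit tokens lie in row 0.
3. The *content* of cell $(0,0)$ is the initial content. For any other cell, it is the new middle content after one step on its window, using its choice bit. No content has the rejecting state.
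4. The window of cell $(i+1,j)$ agrees with the contents of those cells $(i,j-1)$, $(i,j)$, $(i,j+1)$ that are present. In the window of a cell $(i,j)$, the left entry is blank if $j=0$, the middle entry is blank if $j=i$, and the right entry is blank if $j=i$ or $j+1=i$.
5. Cells in one row have the same choice bit and flag. A cell holding the head is flagged exactly when a digit has just been written.
6. If the content of a cell carries a digit, any digit token in its column has that digit.

Row $i$ is *complete* if the cells $(i,0),\dots,(i,i)$ are present. By induction, an initial sequence of complete rows describes a run, with correct flags.

*Weights.* Call the digit token in column 0 the *source*. Tokens own *slots*, each of which has a ratio and waits for a specified token.

| Owner | Token awaited | Ratio |
|---|---|---|
| digit token in column $j$ | digit token in column $j+1$ | $1/16$ |
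| source | cell $(0,0)$ | $3$ |
| cell $(i,j)$ with $j\ne i$ | cell $(i,j+1)$ | $1$ |
| cell $(i,0)$ | cell $(i+1,0)$ | $1/8$ if the owner is flagged, otherwise $1$ |

By rules 1 and 2, a slot is filled by at most one token, and a token fills at most one slot. An *orphan* is a cell or digit token, other than the source, that fills no slot. On a legal set, define
$$Q(z)=\sum_{\text{slots}}(z_v-rz_u)^2+\sum_{\text{digit tokens }u}b_uz_u^2+\sum_{\text{orphans }u}z_u^2 .$$
In the first sum, $u$ owns the slot, $r$ is its ratio, and $v$ fills it. We take $z_v=0$ when the slot is empty. In the second sum, $b_u$ is the digit of $u$.

Every cell or digit token other than the source contributes its own square exactly once, either as the occupant of a slot or as an orphan. Therefore $Q(z)=\sum_{u,v}\kappa(u,v)z_uz_v$ with symmetric coefficients that depend only on types. These coefficients are multiples of $2^{-12}$, of absolute value at most 12. Put $W=2^{16}+\lceil13\log\tau\rceil$ and
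$$w(u,v)=W+2^8\big([u\text{ is the source}]+[v\text{ is the source}]\big)-2^{12}\kappa(u,v).$$
This defines a token system of polynomial size. Let $z_0$ be the mass of the source, or zero if it is absent. For a probability vector $z$,
$$\sum_{u,v}w(u,v)z_uz_v=W+2^9z_0-2^{12}Q(z).\tag{3}$$

*Upper bound.* We show that $Q(z)\ge Vz_0^2$. Since $Q$ is nonnegative and homogeneous, we may assume $z_0=1$. Let $i$ be the first incomplete row, and $(i,j)$ its first missing cell. The preceding rows describe a run that writes some digits $b_0\cdots b_{n-1}$, where $n=0$ if $i=0$. By (G1), $i\le2^n$.

Follow the slots from the source to $(0,0)$, down to $(i,0)$, and along to $(i,j)$. This chain has $1+i+j\le3\cdot2^n$ slots, and the last is empty. The product of the ratios along any nonempty initial segment is at least $3\cdot8^{-n}$. Dividing each mass on the chain by the product of the ratios leading to it gives a sequence from 1 to 0. By the Cauchy–Schwarz inequality, the chain contributes to $Q$ at least
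$$\frac{9\cdot64^{-n}}{3\cdot2^n}=3\cdot128^{-n}.$$

Next, let $y_c$ be the mass of the digit token in column $c$, with $y_c=0$ from the first missing column onward. By rule 6, the digit tokens present in columns below $n$ carry the written digits. So $Q$ also contains the terms
$$\sum_{c<n}\big(b_cy_c^2+(y_{c+1}-y_c/16)^2\big).$$
Applying (2) for $c=n-1,\dots,0$ shows that this sum is at least $f_{b_0\cdots b_{n-1}}(0)$. By the derivative bound and (G2), that number is at least $V-2\cdot256^{-n}$.

All other terms of $Q$ are nonnegative, so $Q(z)\ge V$. Hence (3) is at most $W+2^9z_0-2^{12}Vz_0^2\le W+16/V$.

*Lower bound.* Take rows $0,\dots,i$ of the run in (G3), digit tokens for its digits $b_0,\dots,b_i$, and one filler in row and column 0. This set is legal. Give the digit tokens masses $y_0=1$ and $y_{c+1}=y_c/(16(1+V_{c+1}))$. Give each cell the product of the ratios leading to it from the source.

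By (G1), a cell in row $r\ge1$ has mass at most $3/r^3$. The total mass is therefore at most
$$2+3\Big(1+\sum_{r\ge1}\frac{r+1}{r^3}\Big)<16.$$
By (2), the digit terms of $Q$ add up to $V+(b_i+2^{-8}-V_i)y_i^2$. The only other nonzero term comes from the empty slot for cell $(i+1,0)$, and is at most $9/(i+1)^6$. Thus $Q\to V$ as $i\to\infty$.

Multiply all masses by $1/(16V)$, and give the remaining mass to the filler. Then (3) tends to $W+16/V$. □

## 5 The Possible Exponents

Call a real number $\xi$ *certifiable in time $t(n)$* if some nondeterministic multitape Turing machine behaves as follows on input $1^n$. Every branch halts in $O(t(n))$ steps and outputs, in binary notation, a number at most $\xi$. Some branch outputs a number at least $\xi-2^{-n}$.

### 5.1 Approximation

The first theorem restricts the values that an exponent can take.

**Theorem 1.** *There is an algorithm that, given a finite set $S$ of scenes and an integer $n$, computes $\rho(S)$ to within $2^{-n}$. For each $S$ there is a constant $c$ such that $\rho(S)$ is certifiable in time $2^{cn}$.*

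*Proof.* Replace the scenes by their cores, and put $m=a^22^{n+1}$. Guess a box $\Lambda$ on $m$ variables and the separating substitutions required by Proposition 3. For fixed $S$, these can be written down and checked in time polynomial in $m$. If the check fails, output 0. Otherwise output a lower approximation of $\log|\Lambda|/(pm^a)$ with error at most $2^{-n-1}$.

By Proposition 2, every output is at most $\rho(S)$, and some output is at least $\rho(S)-2^{-n}$. Trying all guesses and taking the largest output gives the algorithm. □

### 5.2 Realization

The second theorem is a converse, up to the value of $c$.

**Theorem 2.** *Let $\xi\in(0,1)$ be certifiable in time $2^{n/30}$. There is a finite set $S$ of scenes over unary and binary predicates, each with at most nine objects, such that*
$$|T_k(S)|=N^{\xi+o(1)}.$$
*For all large $k$, closure-based Winnow builds this lattice when it is shown each scene of $S$ once, with a suitable target consisting of one atom. Without the bound on the number of objects, a single scene has exponent $\xi$.*

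*Proof.* Let $\ell$ be large and put $p=2^\ell$. Choose an integer $h$ with $9\le p\xi-h\le15$, and set $V=16/(p\xi-h)\in[1,2]$. We build a generator for $V$ with $\ell+O(1)$ states and an alphabet independent of $\ell$.

In its first $\ell$ steps, the machine writes the first $\ell$ digits of an expansion of $V$, and the $\ell$ bits of $h$ on another track. It then starts a program that does not depend on $\ell$. For $n=\ell+1,\ell+2,\dots$, this program guesses $b_{n-1}$ and runs the certifying machine on input $1^{13n}$. It rounds the output down to $13n$ binary places, obtaining $\xi'\le\xi$. It writes the guessed digit if
$$p\xi'-h\ge8\quad\text{and}\quad f_{b_0\cdots b_{n-1}}(2)\ge\frac{16}{p\xi'-h},$$
and rejects otherwise.

Condition (G2) holds for the first $\ell$ digits by monotonicity, and for the later ones because $\xi'\le\xi$.

For (G3), the digits of the expansion satisfy $f_{b_0\cdots b_{n-1}}(2)\ge V+2^{-12n}/3$. On some branch $\xi-\xi'\le2^{1-13n}$. On that branch $p\xi'-h\ge8$, and
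$$\frac{16}{p\xi'-h}-V\le\frac{p(\xi-\xi')}{4}\le2^{\ell-1-13n}\le2^{-12n-2}.$$
So the digits of the expansion can pass every test.

For (G1), the first $\ell$ digits take one step each. For $n>\ell$, every branch reaches the $n$th digit or rejects within $n^{O(1)}2^{13n/30}$ steps on several tapes. The usual simulation on one tape takes $n^{O(1)}2^{26n/30}$ steps. The constants do not depend on $\ell$. For large $\ell$, this is at most $2^{n-1}$ for all $n>\ell$.

Proposition 6 now gives a token system of value $W+p\xi-h$, with $W$ and $s$ polynomial in $\ell$. Put $g=h-W$. Since $h=\xi2^\ell-O(1)$ and $0<\xi<1$, we have $26s^4\le g\le p-s$ for large $\ell$. Proposition 5 gives a set $S$ with
$$\rho(S)=\frac{(h-W)+(W+p\xi-h)}{p}=\xi.$$

For the claim about the learner, take the target $\exists x_1\exists x_2\,E(x_1,x_2)$, where $E$ is any label. Every scene in $S$ is positive. Each $F_\theta$ has exactly $k$ unary atoms, so $|\mathbf F(I)|\le18^k2^{pk^2}$. There are at least five unary predicates, so $N\ge32^k2^{pk^2}$. During these trials no weight exceeds $2^{|S|+1}$. For large $k$ the threshold is therefore never reached, and every trial is a mistake.

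Finally, let $I$ be the disjoint union of the scenes of $S$. Its objects still have distinct unary predicates, so $T_k(S)\subseteq T_k(\{I\})$. Conversely, split a member $F$ of $T_k(\{I\})$ into the connected components defined by its binary atoms. Any substitution satisfying $F$ sends each component into one scene. So a component with $k_i$ variables belongs to $T_{k_i}(S)$.

For each $\varepsilon>0$ there is $C$ such that $\log|T_{k_i}(S)|\le(p\xi+\varepsilon)k_i^2+C$ for all $k_i$. There are at most $k^k$ partitions into components, and $\sum k_i^2\le k^2$. Hence $\rho(\{I\})=\xi$. □

**Example 3.** Every number in $(0,1)$ whose first $n$ binary places can be approximated in polynomial time satisfies the hypothesis. Thus there are scenes whose lattices have $N^{1/\pi+o(1)}$ elements, and others whose lattices have $N^{1/e+o(1)}$ elements.

Since the construction is effective, approximation cannot be improved to exact comparison.

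**Corollary 1.** *It is undecidable whether $\rho(S)>1/2$. This holds over unary and binary predicates, both for sets of scenes with at most nine objects and for single scenes. The problem is complete for the recursively enumerable sets.*

*Proof.* By Theorem 1, the positive instances are recursively enumerable. Given a machine $M$, let $\xi_M=1/2+2^{-t-2}$ if $M$ halts on empty input after exactly $t$ steps, and let $\xi_M=1/2$ if it never halts. Simulating $n$ steps gives a lower approximation within $2^{-n}$.

The constants in this time bound are computable from $M$, and $\xi_M\in[1/2,3/4]$. So a suitable $\ell$ in the proof of Theorem 2 is computable. The integer $h$ and the first $\ell$ digits require only approximations of $\xi_M$. We can therefore construct scenes of exponent $\xi_M$, which exceeds $1/2$ exactly when $M$ halts. □

## 6 Conclusions

Closure-based learning saves work in two steps. It restricts attention to the features satisfied by the examples, and it merges features with the same closure. For binary vocabularies, the first saving is easy to evaluate. Indeed, $\log|\mathbf F(I)|=\max_\theta|F_\theta|+O(k)$, so its exponent is the maximum of a rational quadratic form on a simplex, a rational number that can be computed exactly. The exponent after the second step can be any efficiently computable number in $(0,1)$. It can always be estimated, but no algorithm compares it exactly with $1/2$. These results concern a growing number of variables, and do not conflict with the observation in [12] that lattices tend to be small in practice.

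**Related Work.** The lattice and the learner are due to Koriche [12]. Kuznetsov [13] proved that counting the elements of the concept lattice of an explicitly given context is #P-complete. Here a fixed set of scenes describes an infinite sequence of contexts, and we study its growth rate.

The closest results on this rate concern particular scenes, notably the enumeration of SAT functions in Example 2 [3, 4]. In the language of constraint satisfaction, $|L_k|$ for a single scene counts the solution sets of instances on $k$ variables. Our theorems thus address the same counting problem for arbitrary finite constraint languages. The logarithm of this count agrees, up to a factor $O(\log k)$, with the non-redundancy of the language. Brakensiek, Guruswami, Jansen, Lagerkvist and Wahlström [6] showed that non-redundancy can have order $k^r$ for every rational $r\ge1$. In our construction the order is quadratic, and the complexity lies in the leading constant of the logarithm of the count.

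For hereditary classes of undirected graphs, the possible normalized growth rates are the numbers $1-1/r$ and 1 [2, 5]. For general relational classes, Terry's theorem [19] expresses the rate through an extremal problem, without solving that problem. Hypergraph Turán densities can have arbitrarily large algebraic degree [16]. Li and Liu [14] have recently treated Turing universality and computability in hypergraph Turán theory; see also the work on transcendence and undecidability cited there. Those problems maximize a number of edges under a list of forbidden subgraphs. Propositions 4 and 5 are what allow us to count, to stay with binary predicates, and to specify the class by small generators.

Several ingredients have earlier sources. Proposition 2 uses the standard blow-up argument of Turán theory. The reduction of extremal problems to quadratic forms goes back to [17] and, for digraphs, to Brown, Erdős and Simonovits [7]. The guard scenes adapt homomorphism duals [18] with a distinguished element [1]. Describing a set of growth rates by a computability condition follows Hochman and Meyerovitch [9], whose entropies of multidimensional shifts, unlike closure exponents, need not be computable.

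**Perspectives.** Three questions remain. First, Theorems 1 and 2 leave a gap between the time bounds $2^{n/30}$ and $2^{O(n)}$. We do not know whether higher arities realize every number in $(0,1)$ certifiable in time $2^{O(n)}$. Second, the bound of nine objects is probably not optimal, and the least bound for which Corollary 1 holds is unknown. Third, our vocabularies grow with the number being realized. It would be useful to know whether the exponent can be computed exactly for a small fixed vocabulary, such as that of the Bongard problems.
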